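# Estimating Predictions Under Unknown Non-Blind Policies, With and Without Resets

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning a predictive state representation (PSR) usually begins with estimating the predictions of tests. Bowling et al. (2006) proposed a count-based estimator for data gathered by an unknown non-blind policy. It relies on resets, and without them it is inconsistent. We determine how much bias an unknown policy forces on a single trajectory of length $T$. Suppose the system has rank $d$, the test has length $n$, and the policy carries out the test's actions with probability at least $\eta$. The optimal bias for the sum of the predictions along the trajectory is then $\Theta(nd^2|\mathcal A||\mathcal O|\log T/\eta)$. The upper bound allows arbitrary history-dependent policies and assumes no mixing, stationarity or observability. Up to an additive term of the same order, the estimator is as accurate as the doubly robust estimator built from the true policy and system. The lower bound holds for $n\le d/6$ once $T$ is polynomially large. When resets are available, we give an exactly unbiased estimator whose variance is within a factor $k/(k-2)$ of the known-policy Cramér–Rao bound, for any chosen $k\ge3$.

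## 1. Introduction

A predictive state representation describes a controlled system by the probabilities with which future experiments, called tests, would succeed (Littman et al., 2002). Most learning algorithms start from a table of estimates of these predictions. Bowling et al. (2006) showed that the obvious frequencies are wrong when the policy is *non-blind*, that is, when it reacts to observations. They gave an importance-weighted estimator for a known policy. Their main result, their Theorem 3, states that a product of count ratios is unbiased even if the policy is unknown.

That result concerns many independent trajectories passing through the same history. Often there is only one trajectory, and no history occurs twice. Reset-free algorithms therefore pool histories into *contexts* (Wolfe et al., 2005). However, the policy may remember what the context forgets, and then its actions are correlated with the predictions being estimated. Nor can an arbitrary policy be learned from one trajectory, since it may follow a new rule at every step.

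We show that learning the policy is unnecessary. If the system has finite rank, the average prediction along the trajectory can be estimated with bias $O(\log T/T)$ under every sufficiently exploratory policy, with no first-order loss in accuracy. Section 2 fixes notation and reviews earlier work. Section 3 shows where the count-based estimator fails. Section 4 makes it exactly unbiased and nearly efficient when there are resets. Section 5 proves the main result, which needs no resets. Section 6 shows that its bias is optimal in every parameter.

## 2. Background

Let $\mathcal A$ and $\mathcal O$ be finite sets of actions and observations, each with at least two elements. A *history* is a sequence of action-observation pairs. A *system* gives the distribution of the next observation given the history and the next action. A *policy* gives the distribution of the next action given the history.

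Write $p(h)$ for the product of the observation probabilities along $h$, and $\pi(h)$ for the product of the action probabilities, so that $\Pr(h)=\pi(h)p(h)$. The products along a continuation $t$ of $h$ are written $p(t|h)$ and $\pi(t|h)$.

We identify a policy with the function $h\mapsto\pi(h)$, its sequence form (Koller et al., 1996). These functions form a convex set, and so do the functions $h\mapsto p(h)$. All averages of policies or systems are taken in this sense. For a random variable $X$, let $\|X\|=(E X^2)^{1/2}$.

### 2.1. Predictions and Contexts

A *test* is a sequence $t=a_1o_1\ldots a_no_n$, and its *prediction* at $h$ is $p(t|h)$. The *rank* of a system is the dimension of the span of the functions $p(\cdot|h)$ with $p(h)>0$. A system of rank $d$ has a set $Q$ of $d$ core tests with $p(t|h)=p(Q|h)m_t$ for suitable vectors $m_t$. A POMDP with $d$ states has rank at most $d$ (Singh et al., 2004). Throughout,
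$$D=d^2|\mathcal A||\mathcal O|.$$

A *context* is any set $C$ of histories. Let $h_s$ be the first $s$ steps of a trajectory of length $T$. A *visit* is a time $0\le s\le T-n$ with $h_s\in C$, and $\#C$ is the number of visits. Without resets, the quantity to be estimated is
$$F_p=F_p(C,t)=\sum_{\text{visits }s}p(t|h_s).$$
The prediction of $t$ in the context is $F_p/\#C$. On every trajectory $F_p(C,t)=F_p(C,Q)m_t$, so these totals obey the linear relations that discovery and learning try to recover.

Given $h$ and $t$, put
$$b_i=\Pr(a_i|ha_1o_1\ldots o_{i-1}),\qquad q_i=\Pr(o_i|ha_1o_1\ldots a_i),$$
$$\pi_i=b_1\cdots b_i,\qquad p_i=q_1\cdots q_i,\qquad G_i=q_{i+1}\cdots q_n,\qquad r_i=p_{i-1}\pi_i .$$
Empty products equal one. Let $I_i$ indicate that the trajectory continues from $h$ with $a_1o_1\ldots a_i$. Let $S_i$ indicate that it continues with $a_1o_1\ldots a_io_i$, and set $S_0=1$. Thus $E[I_i|h]=r_i$.

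### 2.2. Earlier Estimators

For a known policy, Bowling et al. average $S_n/\pi_n$, which has variance $p_n/\pi_n-p_n^2$. For an unknown policy they use
$$\prod_{i=1}^n X_i/Y_i, \tag{1}$$
where $X_i$ and $Y_i$ are the totals of $S_i$ and $I_i$ over the data. This is a form of the estimator of Kaplan and Meier (1958).

A stronger benchmark is the doubly robust score (Robins et al., 1994; Jiang & Li, 2016). Since $G_{i-1}=q_iG_i$, it can be written in two ways:
$$\psi_h(p,\pi)=G_0+\sum_{i=1}^n\frac{G_i}{\pi_i}(S_i-q_iI_i), \tag{2}$$
$$\psi_h(p,\pi)=\frac{S_n}{\pi_n}+\sum_{i=1}^n\Big(\frac{S_{i-1}}{\pi_{i-1}}-\frac{I_i}{\pi_i}\Big)G_{i-1}. \tag{3}$$
When $(p,\pi)$ generates the data, the summands in (2) are martingale differences revealed by observations. Those in (3) are martingale differences revealed by actions. Given $h$, the score therefore has mean $p(t|h)$ and variance
$$\sigma^2=\sum_i\frac{p_{i-1}G_i^2q_i(1-q_i)}{\pi_i}=p_n\sum_i\frac{G_i-G_{i-1}}{\pi_i}\le\frac{p_n(1-p_n)}{\pi_n}. \tag{4}$$
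Also $|\psi_h|\le1/\pi_n$ on every continuation. Indeed, in (2) each matched pair contributes $(G_i-G_{i-1})/\pi_i\ge0$, and at most one other summand is nonzero, with value $-G_{i-1}/\pi_i$.

Later work on dynamical systems restricts the policy or the system. Azizzadenesheli et al. (2016) treat memoryless policies. Hefny et al. (2018) assume a blind policy and leave unknown non-blind policies open. Likelihood methods allow history dependence, but their guarantees use resets and conditioning assumptions (Zhan et al., 2023; Zhang & Jiang, 2025). For adaptively collected bandit data, Kato et al. (2020) rely on estimating the policy consistently.

The closest results are for independent samples, where balancing weights can replace a model of the policy (Athey et al., 2018; Hirshberg & Wager, 2021). Gu et al. (2026) show that the stochastic error of a general outcome model then enters only through its square. They prove a matching lower bound for the partially linear model. Our upper bound has the same second-order character. Their argument, however, conditions on all covariates and treatments and uses independence of the remaining noise. This is unavailable on a trajectory, where each observation belongs to every later history. We use the convexity of the set of policies instead.

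## 3. Unknown Policies

The ratios in (1) are $0/0$ with positive probability, a case that the proof of unbiasedness in Bowling et al. does not treat. No convention repairs this.

**Theorem 1** *Let $t=ao$ and $\eta<1$. No function of a fixed number of independent trajectories is unbiased for $p(t)$ under all systems and all policies with $\pi(t)\ge\eta$.*

*Proof.* Let the first action be $a$ with probability $b$, and let it produce $o$ with probability $q$. Make everything else deterministic. The expectation of any estimator is a polynomial in $(b,q)$. If it equals $q$ on $[\eta,1]\times[0,1]$, it equals $q$ identically. But at $b=0$ it does not depend on $q$. □

Without resets the failure persists even with unlimited data. Take the example of Bowling et al. It has states $L$ and $R$, which emit $0$ with probabilities $0.9$ and $0.1$ and otherwise emit $1$. Action $\alpha$ switches the state, and the other action keeps it. Their Policy 1 takes $\alpha$ with probability $0.9$ after observing $0$, and with probability $0.1$ after observing $1$.

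Let $C$ contain all histories and let $t=\alpha0$. From either state, the next state is $R$ with probability $0.82$. Hence
$$F_p/\#C\to(0.18)(0.1)+(0.82)(0.9)=0.756 .$$
Successive uses of $\alpha$ lead alternately to $R$ and to $L$, so (1) converges to $0.5$.

## 4. Estimation With Resets

Suppose that trajectories are independent and follow one unknown policy, and count only those that reach $h$. Assume $r_n>0$, since otherwise (1) is never defined. By Theorem 1 the sample size must be random. Fix $k\ge3$, stop as soon as $Y_n=k$, and let $N$ be the number of trajectories used. Define
$$\tilde p=\frac{X_n}{k}\prod_{i<n}\frac{X_i-1}{Y_i-1}.$$

A single factor of this kind is due to Haldane (1945), and Mikulski and Smith (1976) bounded its variance. Products of such factors appear in rare-event simulation (Amrein & Künsch, 2011). Here the factors share one data stream, and the bound does not deteriorate with their number.

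**Theorem 2** *For every system, policy and test with $r_n>0$,*
$$E\tilde p=p(t|h),\qquad \operatorname{Var}(\tilde p)\,EN\le\frac{k}{k-2}\,\sigma^2 .$$
*Conversely, suppose the policy is known. Any bounded sequential estimator that is unbiased with $EN<\infty$ for all such systems satisfies $\operatorname{Var}\cdot EN\ge\sigma^2$.*

*Proof.* Let $Z$ be the number of Bernoulli($u$) trials needed for $z\ge3$ successes, and put $\hat u=(z-1)/(Z-1)$. Given $Z$, the first $Z-1$ trials are in uniformly random order. Consider the events that the trials begin with one success, with two successes, and with two successes and a failure. Their probabilities give
$$E\hat u=u,\qquad E\frac{(z-1)(z-2)}{(Z-1)(Z-2)}=u^2,\qquad E\frac{(z-1)(z-2)(Z-z)}{(Z-1)(Z-2)(Z-3)}=u^2(1-u),$$
where the last fraction is zero if $Z=z$. We claim that for $0\le\lambda\le1$,
$$E\frac1{Z-2}\le\frac u{z-2},\qquad E\Big[\hat u^2\Big(1+\frac\lambda{Z-2}\Big)\Big]\le u^2\Big(1+\frac{1-u+u\lambda}{z-2}\Big). \tag{5}$$
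The first inequality follows from $(z-2)/(Z-2)\le\hat u$. The second is affine in $\lambda$ and is an equality at $\lambda=1$. At $\lambda=0$ it follows from the identities above and
$$\hat u^2=\frac{(z-1)(z-2)}{(Z-1)(Z-2)}+\frac{(z-1)(Z-z)}{(Z-1)^2(Z-2)} .$$

The numbers $Y_1,X_1,Y_2,\ldots,Y_n$ count nested events, and the last trajectory belongs to all of them. Which trajectories pass from one event to the next is independent of how the passing trajectories continue. So, for $i<n$ and given all later counts, $Y_i$ is distributed as $Z$ with $(z,u)=(X_i,q_i)$. Likewise $X_i$ is distributed as $Z$ with $(z,u)=(Y_{i+1},b_{i+1})$. Finally, $X_n$ is Binomial$(k,q_n)$ and independent of the other counts. Taking conditional expectations in the order $Y_1,X_1,Y_2,\ldots$ gives $E\tilde p=p_n$.

Define $\lambda_1=0$ and $\lambda_{i+1}=b_{i+1}(1-q_i+q_i\lambda_i)\in[0,1]$. Applying (5) in the same order shows by induction that
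$$E\Big[\prod_{j<i}\Big(\frac{X_j-1}{Y_j-1}\Big)^2\,\Big|\,Y_i,X_i,\ldots,Y_n,X_n\Big]\le p_{i-1}^2\Big(1+\frac{\lambda_i}{Y_i-2}\Big).$$
We have $\lambda_{i+1}/r_{i+1}=\lambda_i/r_i+(1-q_i)/(q_ir_i)$, so (4) gives $r_n\sigma^2=p_{n-1}^2\big(q_n^2\lambda_n+q_n(1-q_n)\big)$. Therefore
$$E\tilde p^2\le p_{n-1}^2\Big(1+\frac{\lambda_n}{k-2}\Big)\Big(q_n^2+\frac{q_n(1-q_n)}k\Big)\le p_n^2+\frac{r_n\sigma^2}{k-2}.$$
Since $EN=k/r_n$, the upper bound follows.

The converse is the sequential Cramér–Rao bound (Wolfowitz, 1947), which we derive for completeness. Replace $q_i$ by $q_i+\epsilon q_i(1-q_i)G_i/\pi_i$, rescaling the probabilities of the other observations. The prediction increases by $\epsilon\sigma^2+O(\epsilon^2)$. By Wald's identity, the Kullback–Leibler divergence from the original to the perturbed law of the stopped data is $\epsilon^2\sigma^2EN/2+O(\epsilon^3)$.

This divergence is at least $E\log(1+g)-E'g$ whenever $|g|\le1/2$, where $E'$ is the perturbed expectation. Take $g$ to be $-\epsilon EN$ times the difference between the estimator and $p_n$. Comparing the coefficients of $\epsilon^2$ gives $\operatorname{Var}\cdot EN\ge\sigma^2$. □

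By (4), $\sigma^2$ never exceeds the known-policy variance $p_n/\pi_n-p_n^2$ of Bowling et al., and it can be smaller by an arbitrary factor.

## 5. Estimation Without Resets

Fix a context $C$, a test $t$ of length $n$, a trajectory length $T\ge\max(n,2)$, and $0<\eta\le1$. Let $\Pi$ be the convex set of policies with
$$\pi(ht)\ge\eta\,\pi(h)\qquad\text{for all }h\in C\text{ of length at most }T-n .$$
We assume nothing else about the policy.

Our benchmark is an oracle that evaluates the score at the true system and policy:
$$\Psi(p,\pi)=\sum_{\text{visits }s}\psi_{h_s}(p,\pi),\qquad V(p,\pi)=E_{p,\pi}\big(\Psi(p,\pi)-F_p\big)^2 .$$
Scores at visits at least $n$ steps apart have uncorrelated errors. Splitting the visits by $s\bmod n$ and using (4) gives
$$V(p,\pi)\le n\,E[\#C]/(4\eta). \tag{6}$$
Moreover, $V$ is at most the mean squared error of the known-policy estimator $\sum_{\text{visits}}S_n/\pi_n$. By (3), that estimator differs from $\Psi$ by martingale differences revealed by actions, and these are orthogonal to $\Psi-F_p$.

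**Theorem 3** *There is an absolute constant $c$ with the following property. For every $C,t,T,\eta$ there is a function $\hat F$ of the trajectory such that, for every $d$, every system $p$ of rank at most $d$, and every $\pi\in\Pi$,*
$$\big|E[\hat F-F_p]\big|\le\frac{c\,nD\log T}{\eta},\qquad \|\hat F-F_p\|\le\sqrt{V(p,\pi)}+\frac{c\,nD\log T}{\eta}.$$

The estimator is given neither the policy nor the rank. If $C$ contains all histories and $T\ge2n$, the average prediction is estimated with bias $O(nD\log T/(\eta T))$. Its root mean squared error is
$$O\Big(\sqrt{\frac n{\eta T}}+\frac{nD\log T}{\eta T}\Big),$$
and the leading term does not depend on the size of the system.

We first show how to serve a finite list of system-policy pairs, at a cost logarithmic in the length of the list. The systems of rank $d$ can be approximated by a short list, whereas the policies cannot. A duality argument then shows that the list needs only a few policies for each system.

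### 5.1. One Visit

**Lemma 1** *Let $(p,\pi)$ generate the data, and let $(\bar p,\bar\pi)$ be another pair, with $\pi(t|h)\ge\eta$ and $\bar\pi(t|h)\ge\eta$. Let $K$ be the Kullback–Leibler divergence from the first pair's law of the $n$ steps after $h$ to the second's. Then $\Delta=\psi_h(\bar p,\bar\pi)-\psi_h(p,\pi)$ satisfies*
$$|E[\Delta|h]|\le4K/\eta,\qquad E[\Delta^2|h]\le25K/\eta^2 .$$

*Proof.* Condition on $h$, assume $K<\infty$, and mark the quantities of the second pair with bars. Write $\mathrm{kl}$ for the divergence between Bernoulli laws. We use the standard bounds
$$\mathrm{kl}(x,y)\ge\max\Big\{2(x-y)^2,\ \frac{(x-y)^2}{2\max(x,y)},\ \big(\sqrt{1-x}-\sqrt{1-y}\big)^2\Big\}.$$
The chain rule and data processing give
$$K\ge\sum_ip_{i-1}\pi_{i-1}\mathrm{kl}(b_i,\bar b_i)+\sum_ir_i\,\mathrm{kl}(q_i,\bar q_i),$$
$$\mathrm{kl}\Big(\prod_jx_j,\prod_jy_j\Big)\le\sum_jx_1\cdots x_{j-1}\,\mathrm{kl}(x_j,y_j).$$
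Hence $p_{i-1}\mathrm{kl}(\pi_i,\bar\pi_i)\le K$ and $p_{i-1}\mathrm{kl}(G_{i-1},\bar G_{i-1})\le K/\eta$.

Put
$$\delta_i=\frac1{\bar\pi_i}-\frac1{\pi_i},\qquad e_i=\big|\sqrt{1-q_i}-\sqrt{1-\bar q_i}\big|,\qquad\omega_i=\bar G_i(1-\bar q_i).$$
Then $|\delta_i|\le1/\eta$ and $\sum_i\omega_i=1-\bar G_0\le1$. The bounds above yield
$$r_i\delta_i^2\le\frac{2K}{\eta^2},\qquad p_{i-1}(G_{i-1}-\bar G_{i-1})^2\le\frac K{2\eta},\qquad\sum_ir_ie_i^2\le K. \tag{7}$$

Change the system using (3), and then the policy using (2). This gives $\Delta=U_1+U_2-U_3$, where
$$U_1=\sum_i\Big(\frac{S_{i-1}}{\pi_{i-1}}-\frac{I_i}{\pi_i}\Big)(\bar G_{i-1}-G_{i-1}),\qquad U_2=\sum_i\delta_i\omega_iI_i,\qquad U_3=\sum_i\delta_i\bar G_i(I_i-S_i).$$

We have $EU_1=0$ and $E[U_2-U_3]=\sum_ir_i\delta_i\bar G_i(q_i-\bar q_i)$. Also $\bar G_i|q_i-\bar q_i|\le2\sqrt{\omega_i}\,e_i+e_i^2$. By Cauchy–Schwarz and (7),
$$|E\Delta|\le2\Big(\sum_i\omega_ir_i\delta_i^2\Big)^{1/2}\Big(\sum_ir_ie_i^2\Big)^{1/2}+\frac K\eta\le\frac{(2\sqrt2+1)K}\eta .$$

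For the second moment, the summands of $U_1$ are orthogonal, Jensen's inequality applies to $U_2$, and $U_3$ has at most one nonzero summand. Thus
$$\begin{aligned}
EU_1^2&=\sum_i\Big(\frac1{\pi_i}-\frac1{\pi_{i-1}}\Big)p_{i-1}(\bar G_{i-1}-G_{i-1})^2\le\frac K{2\eta^2},\\
EU_2^2&\le\sum_i\omega_ir_i\delta_i^2\le\frac{2K}{\eta^2},\\
EU_3^2&=\sum_ir_i\delta_i^2\bar G_i^2(1-q_i)\le\sum_ir_i\delta_i^2(2\omega_i+2e_i^2)\le\frac{6K}{\eta^2}.
\end{aligned}$$
Finally, $\sqrt{1/2}+\sqrt2+\sqrt6<5$. □

### 5.2. One Trajectory

We now add up the visits. As in universal prediction (see Han et al., 2024), the chain rule for divergence takes the place of a mixing assumption.

**Lemma 2** *Let $\pi,\bar\pi\in\Pi$ and $R\ge1$. Suppose $\bar\pi(h)\bar p(h)\ge e^{-R}\pi(h)p(h)$ for all $h$ of length $T$. Then, under $(p,\pi)$,*
$$\big|E[\Psi(\bar p,\bar\pi)-F_p]\big|\le\frac{4nR}\eta,\qquad\|\Psi(\bar p,\bar\pi)-F_p\|\le\sqrt{V(p,\pi)}+\frac{25nR}\eta .$$

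*Proof.* Restrict $s$ to one residue class modulo $n$. Let $K_s$ and $\Delta_s$ be the quantities of Lemma 1 at $h_s$ if $s$ is a visit, and zero otherwise. Put $B=\sum_sK_s$ and
$$Z_s=\log\frac{\bar\pi(h_s)\bar p(h_s)}{\pi(h_s)p(h_s)} .$$
The blocks of $n$ steps are disjoint, so the chain rule gives $EB\le R$ and
$$E\Big[\sum_{s'\ge s}K_{s'}\,\Big|\,h_s\Big]\le E[Z_s-Z_T\,|\,h_s]\le R+Z_s .$$

Over all times $0\le s\le T$, the process $e^{Z_s}$ is a nonnegative supermartingale starting at one. So $Z^*=\max_sZ_s\ge0$ satisfies $\Pr(Z^*\ge z)\le e^{-z}$, and $\|Z^*\|\le\sqrt2$. Hence
$$EB^2\le2E\sum_sK_s\sum_{s'\ge s}K_{s'}\le2E[B(R+Z^*)]\le2\|B\|(R+\sqrt2),$$
which gives $\|B\|\le5R$.

By Lemma 1, the sum of the conditional means $E[\Delta_s|h_s]$ is at most $4B/\eta$ in absolute value. The centered terms $\Delta_s-E[\Delta_s|h_s]$ are orthogonal, and their sum has norm at most $5\sqrt R/\eta$. So $\sum_s\Delta_s$ has mean at most $4R/\eta$ in absolute value, and norm at most $25R/\eta$.

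Now add the $n$ residue classes, and recall that $\Psi(p,\pi)-F_p$ has mean zero and norm $\sqrt V$. □

### 5.3. Finitely Many Systems

The next lemma discretizes the parameters of a PSR. Expressing them in a barycentric spanner (Awerbuch & Kleinberg, 2008) keeps condition numbers out of the bound.

**Lemma 3** *Let $\epsilon=1/(20T^3)$. There is a set $\mathcal N_d$ of at most $d(240DT^4)^{2D}$ systems with the following property. For every system $p$ of rank at most $d$, some $p'\in\mathcal N_d$ satisfies*
$$\sum_{|h|=T}\pi(h)\,|p(h)-p'(h)|\le\epsilon\qquad\text{for every policy }\pi. \tag{8}$$

*Proof.* Let $p$ have rank $r\le d$. The functions $p(\cdot|h)$ with $p(h)>0$ form a bounded spanning subset of an $r$-dimensional space. Choose $f_1,\ldots,f_r$ among them whose determinant has at least half the supremal absolute value. By Cramer's rule, each $p(\cdot|h)$ has coordinates in $[-2,2]$ in this basis.

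Let $x$ be the row vector of coordinates of $p(\cdot)$. Let $M_{ao}$ be the matrix of the linear map $f\mapsto f(ao\,\cdot)$. All entries of $x$ and $M_{ao}$ lie in $[-2,2]$. Writing $M_h$ for the product along $h$, we have
$$p(h)=xM_h\mathbf 1,\qquad\|xM_h\|_1\le2d\,p(h),\qquad(M_u\mathbf 1)_j=f_j(u).$$

Suppose $p'$ also has rank $r$, and its parameters differ from these by at most $\delta$ in each entry. Telescoping the matrix product gives
$$|p(w)-p'(w)|\le\delta\sum_jf'_j(w)+\sum_{w=h\,ao\,u}2d\,p(h)\,\delta\sum_jf'_j(u).$$
Multiply by $\pi(w)$ and sum over $|w|=T$. Each $f'_j$ is itself a system, so $\sum_u\pi(haou)f'_j(u)=\pi(hao)$. The total is at most $d\delta+2Td^2|\mathcal O|\delta\le3TD\delta$.

There are at most $2D$ parameters. For each $r$, divide their range into cubes of side $\delta=\epsilon/(3TD)$, and keep one system from each cube that contains one. □

### 5.4. All Policies

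**Lemma 4** *For every system $p$, the function $V(p,\cdot)$ is convex on $\Pi$.*

*Proof.* Expand $\Psi-F_p$ by (2), and collect the summands revealed by the observation at time $s$. Suppose $h_s=g$. Each such summand with $I_i=1$ belongs to a visit at a prefix $h$ of $g$, and has $1/\pi_i=\pi(h)/\pi(g)$. Their sum is therefore $L_g(\pi)/\pi(g)$, where $L_g$ is a linear form in these values $\pi(h)$. The sums for different $s$ are martingale differences, so
$$V(p,\pi)=\sum_{1\le|g|\le T}p(g)\frac{L_g(\pi)^2}{\pi(g)} .$$
If $\pi(g)=0$, each prefix involved has $\eta\pi(h)\le\pi(ht)\le\pi(g)=0$. Then $L_g(\pi)=0$, and the term is read as zero. With this convention $x^2/y$ is jointly convex. □

*Proof of Theorem 3.* Let $\mathcal E$ be the compact convex set of functions from trajectories to $[-T/\eta,T/\eta]$. Put
$$\mu_d=\frac{2^{-d}}{(2T+3)|\mathcal N_d|},\qquad R_d=2\log\frac1{\mu_d}=O(D\log(DT)).$$

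**The Constraints.** For each $d\ge1$ and each $p\in\mathcal N_d$, impose $2T+3$ groups of constraints on $\hat F\in\mathcal E$. There is one group for each sign:
$$\pm E_{p,\pi}[\hat F-F_p]\le4nR_d/\eta\qquad\text{for all }\pi\in\Pi .$$
There is also one group for each $k=0,\ldots,2T$:
$$E_{p,\pi}(\hat F-F_p)^2\le\Big(\frac{k+25nR_d}\eta\Big)^2\qquad\text{for all }\pi\in\Pi\text{ with }V(p,\pi)\le(k/\eta)^2 .$$
Give each of these groups the weight $\mu_d$. The weights of all groups sum to one.

Group $j$ has the form "$g_j(\hat F,\pi)\le0$ for all $\pi\in\Pi_j$". The function $g_j$ is continuous and convex in $\hat F$, and affine in $\pi$. By Lemma 4, the set $\Pi_j$ is convex.

**Feasibility.** Suppose that no $\hat F$ satisfies all the constraints. By compactness, finitely many of them are already inconsistent. By the minimax theorem, some convex combination of the corresponding functions is strictly positive on all of $\mathcal E$. Within each group, merge the terms by averaging their policies. We obtain a finite set $\mathcal J$ of groups, numbers $\lambda_j>0$, and *one* policy $\pi^{(j)}\in\Pi_j$ for each group, such that
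$$\sum_{j\in\mathcal J}\lambda_j\,g_j(\hat F,\pi^{(j)})>0\qquad\text{for all }\hat F\in\mathcal E. \tag{9}$$

Let $p^{(j)}$ be the system of group $j$. Let $w_j$ be the group weights $\mu_d$, rescaled to sum to one over $\mathcal J$. Define
$$\bar p=\sum_jw_jp^{(j)},\qquad\bar\pi=\sum_jw_j\pi^{(j)}\in\Pi .$$
If group $j$ has weight $\mu_d$, then $w_j\ge\mu_d$, so $\bar\pi\bar p\ge e^{-R_d}\pi^{(j)}p^{(j)}$.

Take $\hat F=\Psi(\bar p,\bar\pi)$, with the value zero on trajectories where $\bar\pi$ vanishes. This function belongs to $\mathcal E$. Lemma 2 gives $g_j(\hat F,\pi^{(j)})\le0$ for every $j\in\mathcal J$, contradicting (9). Hence some $\hat F\in\mathcal E$ satisfies every constraint, and we fix one.

We always have $V\le(2T/\eta)^2$. So for $p'\in\mathcal N_d$ and $\pi\in\Pi$, we may use the group with $k=\lceil\eta\sqrt{V(p',\pi)}\,\rceil$. Under $(p',\pi)$, the estimator therefore has bias at most $4nR_d/\eta$ and root mean squared error at most $\sqrt{V(p',\pi)}+(1+25nR_d)/\eta$.

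**Passing to All Systems.** Let $p$ have rank at most $d$, let $\pi\in\Pi$, and take $p'$ from Lemma 3. For any test $u$,
$$p(h)\,|p(u|h)-p'(u|h)|\le|p(hu)-p'(hu)|+|p(h)-p'(h)| .$$
Apply (8) to a policy that follows $\pi$ for $s$ steps and then plays the actions of $u$. Marginalizing gives
$$E_{p,\pi}|p(u|h_s)-p'(u|h_s)|\le2\epsilon\qquad\text{whenever }s+|u|\le T .$$

Let $(\xi,\xi')$ be either $(\hat F-F_p,\ \hat F-F_{p'})$ or $(\Psi(p,\pi)-F_p,\ \Psi(p',\pi)-F_{p'})$. All these variables are bounded by $2T/\eta$. The coefficient of $G_{i-1}$ in (3) is at most $S_{i-1}/\eta$ in absolute value. So in both cases
$$E_{p,\pi}|\xi-\xi'|\le2T\epsilon+2Tn\epsilon/\eta\le4T^2\epsilon/\eta .$$
Using (8) again to change the law,
$$|E_{p,\pi}\xi-E_{p',\pi}\xi'|\le\frac{6T^2\epsilon}\eta\le\frac1\eta,\qquad|E_{p,\pi}\xi^2-E_{p',\pi}\xi'^2|\le\frac{20T^3\epsilon}{\eta^2}=\frac1{\eta^2}.$$

Under $(p,\pi)$, the bias is thus at most $(1+4nR_d)/\eta$, and the root mean squared error is at most $\sqrt{V(p,\pi)}+(3+25nR_d)/\eta$. If $D\le T$, then $R_d=O(D\log T)$ and the theorem follows. If $D>T$, it follows from $|\hat F-F_p|\le2T/\eta$. □

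## 6. A Matching Lower Bound

With a known policy, $F_p$ can be estimated with no bias at all. We now show that the bias in Theorem 3 is the true cost of not knowing the policy, including the factor $\log T$.

**Theorem 4** *Let $|\mathcal O|\ge3$, $d\ge96$, $n\le d/6$, $\eta\le1/2$ and $T\ge(D/\eta)^3$. There are a test of length $n$ and a context determined by the last $n$ observations with the following property. For every estimator $\hat F$, some system $p$ of rank at most $d$ and some $\pi\in\Pi$ satisfy*
$$\big|E[\hat F-F_p]\big|\ge c'\,nD\log T/\eta,$$
*where $c'>0$ is an absolute constant.*

The construction uses two known ideas. The policy is correlated with the unknown outcomes, as in Robins and Ritov (1997). Many bits are stored in one phase, as in the proof that sinusoids have infinite VC dimension (Vapnik, 1995).

*Proof.* Fix an action $\alpha$ and distinct observations $0,1,\star$. Let $t=(\alpha1)^n$, and let $C$ consist of the histories with a $\star$ among their last $n$ observations. Actions spell bits, with $\alpha$ meaning one and every other action meaning zero. Put
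$$\ell=\lfloor\log_2(d/24)\rfloor\ge2,\qquad J=\lfloor\tfrac13\log_4T\rfloor\ge1,\qquad m=\lfloor1/(2\eta)\rfloor\ge1/(4\eta).$$

**The Systems.** A system has a register $z$ on the complex unit circle, initially $1$. It starts *idle*, with a counter at zero. It emits $0$ unless stated otherwise.

- When the system is idle with counter below $n-1$, action $\alpha$ emits $1$ and increases the counter.
- When it is idle with counter $n-1$, action $\alpha$ *reads* the register. It emits $1$ with probability $(1+\operatorname{Re}z)/2$. It then sets $z$ to $1$ and the counter to zero.
- When it is idle, any other action opens a *round*.

A round continues as follows.

1. The next $\ell$ actions spell a word $u$.
2. One step follows, with any action $a$ and an observation $o$ drawn uniformly from $\mathcal O\setminus\{\star\}$.
3. The next $\ell$ actions spell a word $v$. If $v=0^\ell$, the register is unchanged. If $v=1^\ell$, it is set to $1$. Otherwise it is multiplied by a parameter $\zeta_w$ of modulus one, where $w=(u,a,o,v)$.
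4. A closing step emits $\star$ if its action is $\alpha$. The system becomes idle with counter zero.

The number of parameters is $W=2^\ell(2^\ell-2)|\mathcal A|(|\mathcal O|-1)$, so $D/6912\le W\le D/576$.

We bound the rank by counting dimensions. The present value of $z$ affects only the next read, so every prediction is affine in $(\operatorname{Re}z,\operatorname{Im}z)$.

- Idle histories span at most $3n$ dimensions.
- Histories before the middle step, with $j$ bits of $u$ spelled, span at most $3\cdot2^j$ dimensions.
- After the middle step, with $j$ bits of $v$ remaining, predictions depend on the past only through the $2^j$ register values that the possible completions would produce. The dependence is affine, so these histories span at most $1+2\cdot2^j$ dimensions.

Summing over $0\le j\le\ell$, the rank is at most $3n+12\cdot2^\ell\le d$.

Given bits $x_{w,j}$ for $1\le j\le J$, set
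$$\zeta_w=\exp\Big(\mathrm i\pi\sum_{l=1}^Jx_{w,l}4^{l-J}\Big).$$
In this formula and the next, $\pi$ is the circle constant. In $\zeta_w^{4^{J-j}}$, the bits with $l>j$ contribute whole turns. Hence
$$\operatorname{Re}\zeta_w^{4^{J-j}}=(-1)^{x_{w,j}}\gamma,\qquad\gamma=\cos\Big(\pi\sum_{l<j}x_{w,l}4^{l-j}\Big)\in[\tfrac12,1]. \tag{10}$$

We use two priors, named $+$ and $-$. Under each, the bits are independent and equal $x$ with probability $\nu_x$. For $+$ take $(\nu_0,\nu_1)=(2/3,1/3)$, and for $-$ take $(1/3,2/3)$.

**The Policies.** The policy depends on the bits and on the prior. It runs one *stage* for each pair $(w,j)$, in a fixed order in which $j$ increases for each $w$. A stage starts with $z=1$.

The policy first multiplies the register by $\zeta_w$ exactly $4^{J-j}$ times. If the middle observation of a round differs from the one in $w$, it spells $v=0^\ell$ and tries again. These rounds are closed without emitting $\star$.

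The policy then makes up to $m$ *offers*, numbered $i=0,\ldots,m-1$. An offer is a fixed action sequence: a round with $v=0^\ell$ that is closed by $\alpha$, followed by $n-1$ more uses of $\alpha$. Put $x=x_{w,j}$ and $\rho=1/(3m)$. The policy *accepts* offer $i$ with probability
$$\frac{\rho}{\nu_x-i\rho}\in\Big[\frac1{2m},1\Big]\subseteq[\eta,1].$$
On acceptance it takes $\alpha$ another $n$ times. This reads the register once and ends the stage. If all $m$ offers are declined, a round with $v=1^\ell$ and no $\star$ ends the stage. After the last stage, or after any observation that has probability zero, the policy takes $\alpha$ forever.

Each offer produces exactly $n$ histories in $C$, and no others occur. At each of them, $\pi(t|h)$ is the acceptance probability, so the policy belongs to $\Pi$. From each of them the test contains exactly one read. By (10),
$$p(t|h)=\tfrac12+\tfrac12(-1)^x\gamma .$$

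**The Data Have the Same Law.** Condition on the history just before a stage's offers and on the bits of all earlier stages. This fixes $\gamma$. No action or observation so far has depended on the current bit $x$, so that bit still has its prior law.

By induction on $i$, the probability that the bit is $x$ and offer $i$ is made equals $\nu_x-i\rho$. The probability that the bit is $x$ and offer $i$ is accepted is then $\rho$, for both values of $x$. So offer $i$ is accepted with probability $2\rho$, and given acceptance, the read is a fair coin. This law depends neither on the earlier bits nor on the prior. The whole trajectory therefore has the same marginal law under both priors, and
$$E_+[\hat F-\#C/2]=E_-[\hat F-\#C/2]. \tag{11}$$

**The Targets Differ.** Keep the same conditioning. It fixes the times at which the stage's $mn$ possible histories in $C$ would occur. Consider one that belongs to offer $i$ and would occur by time $T-n$. Its expected contribution to $F_p-\#C/2$ is
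$$\frac\gamma2\big[(\nu_0-i\rho)-(\nu_1-i\rho)\big]=\pm\frac\gamma6 .$$
This has the sign of the prior and absolute value at least $1/12$. Histories that would occur later contribute nothing.

A round, or an offer together with its acceptance, takes at most $2\ell+3+2n\le d$ steps. The expected duration of all the stages is thus at most
$$Wd\big(|\mathcal O|4^J+J(m+1)\big)\le2Wd|\mathcal O|m4^J\le\frac{D^2T^{1/3}}{576\,\eta}\le\frac T{576}.$$
By Markov's inequality, each stage begins its offers by time $T/2$ with probability at least $1/2$. In that case all $mn$ times are at most $T-n$, because $md+n\le T/2$. Consequently
$$\pm E_\pm[F_p-\#C/2]\ge WJmn/24 .$$

By (11), one of the priors gives $|E[\hat F-F_p]|\ge WJmn/24$. The same then holds for some system and policy in its support. The theorem follows from $W\ge D/6912$, $J\ge\frac16\log_4T$ and $m\ge1/(4\eta)$. □

In these examples $\#C\le WJmn$, so (6) gives $\sqrt V\le mn\sqrt{WJ}$. This is smaller than the bias by a factor of order $\sqrt{D\log T}$. The additive term in the second inequality of Theorem 3 is therefore optimal as well.

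## 7. Conclusion

With resets, an unknown non-blind policy costs almost nothing. A stopping rule makes the estimator of Bowling et al. exactly unbiased, with variance arbitrarily close to the known-policy optimum. Without resets their estimator is inconsistent, and some bias is unavoidable. The optimal bias of the total is of order $nd^2|\mathcal A||\mathcal O|\log T/\eta$, and one estimator attains it while matching the doubly robust oracle to first order.

Theorem 3 is a statistical result. Its estimator requires the bound $\eta$ and is obtained by an existence argument. We do not give an efficient algorithm for it. The systems in Theorem 4 are general PSRs, and the optimal bias for POMDPs with $d$ states may be smaller.
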